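# Multicasting Correlated Sources over a Noisy Network on the Boundary of the Matching Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Han showed that correlated sources can be multicast over an acyclic noisy network exactly when no conditional entropy exceeds the corresponding min-cut, provided every capacity is granted a small slack. His codes decode each channel where it ends. We ask whether a relay gains by passing on what it cannot decode, when the condition holds with equality and the slack is of order $n^{-1/2}$. We consider block-by-block relaying and i.i.d. sources of full support. Links are noiseless, or are discrete memoryless channels with a unique optimal input and positive dispersion.

First, suppose that each noisy link of a tight cut either enters a sink, or is the only input of a relay that is fed by one source and has no spare outgoing capacity. We determine the limiting probability of correct decoding at every continuity point of our formula. Decoding at these relays is optimal, and the backoff can exceed that of the second-order cut bound by an arbitrarily large factor. Second, for a class of access networks with side information at the sinks, we show that the access cut bound is attained if and only if the *channel outputs*, regarded as new sources, satisfy Han's condition.

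**Index terms:** network coding, correlated sources, matching condition, dispersion, relay, separation, information spectrum

## 1 Introduction

Han [1] extended the multicast theorem of Ahlswede, Cai, Li and Yeung [2] to correlated sources and noisy channels. His *matching condition* is
$$H(X_S|X_{\bar S})\le \rho_{\mathcal N}(S)\qquad(\emptyset\ne S\subset\Phi),\tag{1.1}$$
where $\Phi$ is the set of sources and $\rho_{\mathcal N}(S)$ is the smallest capacity of a cut between $S$ and a sink. Equality is allowed because every capacity is enlarged by an arbitrarily small $\tau>0$. With this slack, each channel can be made noiseless before any network coding is done. Such separation holds at first order in great generality (Koetter, Effros and Médard [3], Jalali and Effros [4]). Strong converses for multicast networks were proved by Fong and Tan [5].

When (1.1) holds with equality and $\tau$ is of order $n^{-1/2}$, entropies and capacities must be replaced by information densities, which have Gaussian fluctuations. This is understood for one channel [6], [7], [8] and for the Slepian–Wolf system [9], [10]. For one source and one channel, separation is in general strictly suboptimal, because a favorable source word can make up for unfavorable noise [11], [12]. For noisy networks with relays, Liu and Li [13] give general one-shot achievability bounds.

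We ask whether such compensation can take place *across a relay*. A relay that misses decodability by $\sqrt n$ nats still knows almost everything about the word sent to it, and the missing nats may reach the sink by another route. If the relay could pass on what it knows, (1.1) would govern each realization of the information densities.

We show that a single-input relay without spare capacity cannot do so. For the networks of Theorem 3.1, this leads to an exact formula in which the random capacity of each relayed link is replaced by a rate fixed before the noise is drawn. For the networks of Theorem 5.1, we find how much spare capacity restores full compensation. The answer is again (1.1), now written for the channel outputs. We know of no earlier result of either kind.

For instance, let a binary symmetric channel of capacity $1/2$ bit feed a relay, and let the sink hold side information that leaves exactly $1/2$ bit of uncertainty (Example 1). If the relay can send $1/2$ bit per letter, the best probability of correct decoding tends to $1/4$. It tends to $1/2$ if and only if the relay can send a full bit.

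Section 2 gives the model and three standard tools. Section 3 states and proves the main result, and Section 4 contains two examples. Section 5 proves the matching condition for channel outputs and closes with comments on earlier work.

## 2 Preliminaries and Notations

### A. Communication networks

A network $\mathcal N$ is a finite acyclic directed graph $(V,E)$, with parallel links allowed, and with disjoint sets $\Phi$ of sources and $\Psi$ of sinks. No link enters a source or leaves a sink. Link $e$ has capacity $c_e>0$. Logarithms are natural, and $\mathsf N$ is the standard normal distribution function.

A *cut* is a set $M\subset V$ containing at least one source and all sinks but one. Put $S(M)=M\cap\Phi$. Let $E_M$ be the set of links leaving $M$, and $c(M)$ their total capacity. The capacity function is $\rho_{\mathcal N}(S)=\min\{c(M):S\subset M\}$.

### B. Sources and channels

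The source $X_\Phi=(X_s)_{s\in\Phi}$ is i.i.d. Its letter distribution $p$ is strictly positive on a finite set $\prod_s\mathcal X_s$, where $|\mathcal X_s|\ge2$. Put $\bar S=\Phi\setminus S$ and $H_S=H(X_S|X_{\bar S})$, so that $H_S>0$ for $S\neq\emptyset$.

The links are independent and of two kinds. A *pipe* delivers one of $\lfloor\exp(nc_e)\rfloor$ symbols without error. A *noisy link* consists of $n$ uses of a discrete memoryless channel $w_e$, from which repeated rows and unused output letters have been deleted. We assume that $w_e$ has a unique capacity-achieving input $P_e$, with output $Q_e$, and that
$$\sigma_e^2=\operatorname{Var}_{P_e\times w_e}\log\frac{w_e(Y|U)}{Q_e(Y)}>0 .$$
Recall that $Q_e>0$ and that $D(w_e(\cdot|\alpha)\|Q_e)\le c_e$ for every input letter $\alpha$, with equality on the support of $P_e$. We use the following known fact [6], [8].

**(S)** For each real $r$ there are codes of length $n$ for $w_e$ with $\exp(nc_e+r\sqrt n-o(\sqrt n))$ words and maximal error probability at most $\mathsf N(r/\sigma_e)$.

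### C. Encoding and decoding

Fix a real number $a$. The source word has length $k=\lfloor n-a\sqrt n\rfloor$, which corresponds to a relative slack of about $a/\sqrt n$ on each link.

As in [1], a node transmits after it has received all its incoming blocks. The input $U_e$ of a link is an arbitrary function of what its tail has observed, namely a source word or the outputs $Y_f$ of the incoming links. Thus a node need not decode anything. We take the links to be used one at a time, with those entering sinks used last.

Let $\mathcal C$ be the event that every sink reproduces $X_\Phi^k$, and let $\pi_n(a)$ be the maximum of $\Pr(\mathcal C)$ over all codes. An assertion holds *w.h.p. on* an event if the probability that the event occurs and the assertion fails tends to zero.

### D. Tight cuts

Since $H_S$ increases with $S$, condition (1.1) says that $H_{S(M)}\le c(M)$ for every cut. A cut is *tight* if equality holds. A link is *critical* if it belongs to $E_M$ for some tight $M$.

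Let $\hat p$ be the type of $X_\Phi^k$. Then $T^{(k)}=\sqrt k(\hat p-p)$ converges in law to a centered Gaussian vector $T$ with covariance $\Sigma_p=\operatorname{diag}(p)-pp^{\mathsf T}$. Let $T_s$ be its marginal on $\mathcal X_s$, obtained by summing over the other letters, and put
$$G_S(T)=-\sum_xT(x)\log p(x_S|x_{\bar S}).$$
The conditional self-information of the source satisfies
$$\jmath_S\equiv-\log p(X_S^k|X_{\bar S}^k)=nH_S+\sqrt n\,\big(G_S(T^{(k)})-aH_S+o_P(1)\big).\tag{2.1}$$

Let $G_e\sim N(0,\sigma_e^2)$ be independent of each other and of $T$, with $G_e=0$ for pipes. Reading (1.1) realization by realization suggests the value
$$\bar\pi(a)=\Pr\Big\{G_{S(M)}(T)-aH_{S(M)}\le\sum_{e\in E_M}G_e\ \text{ for all tight }M\Big\}.$$

### E. Information densities

Write $\imath(A;B)=\log\frac{P(A,B)}{P(A)P(B)}$, computed from the actual joint law. If $q\ge0$ has bounded total mass, Markov's inequality gives
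$$q(B)\le nP(B)\quad\text{w.h.p.}\tag{2.2}$$
The same holds for conditional laws.

Call an input word of a noisy link *regular* if its type $P'$ satisfies $I(P',w_e)\ge c_e-n^{-1/4}$. Types of regular words tend to $P_e$ uniformly.

**Lemma 2.1.** There are distributions $\bar Q_e$ on the output words with the following property. For any code, we can construct a variable $G_e$ from $(U_e,Y_e)$ and private randomness, whose conditional law given $U_e$ and everything earlier is $N(0,\sigma_e^2)$, such that
$$\imath_e\equiv\log\frac{w_e^n(Y_e|U_e)}{\bar Q_e(Y_e)}\le nc_e+\sqrt n\,(G_e+o_P(1)).\tag{2.3}$$
On the event that $U_e$ is regular, (2.3) also holds with $Q_e^n$ in place of $\bar Q_e$. On the complementary event, $\imath_e\le nc_e-n^{3/4}/2$ w.h.p.

*Proof.* Let $\bar Q_e$ give weight $1/2$ to $Q_e^n$, and share the remaining weight equally among the laws $(P'w_e)^n$, where $P'$ runs over the types of length $n$.

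Given a regular input, $\log(w_e^n/Q_e^n)$ is a sum of bounded independent terms. Its mean is at most $nc_e$ and its variance is $n(\sigma_e^2+o(1))$. Let $G_e$ be its randomized quantile transform to $N(0,\sigma_e^2)$, and apply the central limit theorem.

Given any other input, of type $P'$, draw $G_e$ independently. The variable $\log(w_e^n/(P'w_e)^n)$ has mean below $nc_e-n^{3/4}$ and variance $O(n\log^2n)$, so Chebyshev's inequality applies. $\square$

For a pipe, (2.3) holds with $\bar Q_e$ uniform and $G_e=0$. The next lemma is the usual change-of-measure converse (cf. [7], [8]).

**Lemma 2.2.** Let $\mathbb P$ be the joint law of the source word and the link signals. Let $\tilde{\mathbb P}$ be a law under which the estimate at some sink is conditionally independent of $X_S^k$ given $X_{\bar S}^k$. Then, under $\mathbb P$,
$$\jmath_S\le\log(\mathbb P/\tilde{\mathbb P})+\log n\quad\text{w.h.p. on }\mathcal C .$$

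*Proof.* The exceptional event has probability at most $n^{-1}\tilde{\mathbb E}[1_{\mathcal C}\exp\jmath_S]$. All the laws $\tilde{\mathbb P}$ considered here are understood to have the same source marginal as $\mathbb P$. Conditional independence then bounds this expectation by $1$. $\square$

Given a cut $M$, let each $e\in E_M$ emit an independent word of law $\bar Q_e$, whatever its input. The nodes outside $M$ then see only $X^k_{\overline{S(M)}}$ and independent noise, even if some links lead back into $M$. Hence
$$\jmath_{S(M)}\le\sum_{e\in E_M}\imath_e+\log n\quad\text{w.h.p. on }\mathcal C.\tag{2.4}$$
By using the true law of $Y_e$ instead of $\bar Q_e$, we may replace any of the terms $\imath_e$ by $\imath(U_e;Y_e)$. From (2.1), (2.3) and (2.4) we obtain the *cut bound* $\limsup\pi_n(a)\le\bar\pi(a+)$.

The last tool is the random coding argument of [1], [2], with a threshold decoder. It holds for any distribution of the source word.

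**Lemma 2.3.** Suppose that every noisy link enters a sink. Put $\hat\imath_e=\log N_e$ for a pipe with $N_e$ symbols. For a noisy link, let $\hat\imath_e$ be the information density under i.i.d. $P_e$ inputs. There is a random code under which the $\hat\imath_e$ are independent of each other and of the source, and for which the probability that
$$\jmath_{S(M)}+\log n\le\sum_{e\in E_M}\hat\imath_e\quad\text{for all cuts }M\tag{2.5}$$
holds but some sink errs is at most $2^{|V|}/n$.

*Proof.* For each link and each possible observation of its tail, draw an independent input, uniform for a pipe and i.i.d. $P_e$ otherwise. Each source word $x$ then determines all inputs $u_e(x)$.

For a link entering a sink, let $\hat\imath_e(x)$ be the information density evaluated at $(u_e(x),Y_e)$. If that link is a pipe, this is $\log N_e$ or $-\infty$. For the other links put $\hat\imath_e(x)=\log N_e$. Sink $t$ accepts $x$ if (2.5), evaluated at $x$, holds for all cuts not containing $t$. It outputs the accepted word if there is exactly one.

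Let $x$ be the true word and $x'\ne x$. The non-sink nodes whose observations differ under $x$ and $x'$, together with the sinks other than $t$, form a cut. Fix a possible value $M$ of this cut, and put $S=S(M)$, so that $x'_{\bar S}=x_{\bar S}$.

For $e\in E_M$, let $\zeta_e=0$ if the tail of $e$ does not distinguish the two words. Otherwise let $\zeta_e$ be $N_e1\{u_e(x)=u_e(x')\}$ for a pipe and $\exp\hat\imath_e(x')$ for a noisy link. Given the earlier links, $\zeta_e$ has mean at most $1$. If the cut equals $M$ and $x'$ is accepted, then $\prod\zeta_e\ge n/p(x'_S|x_{\bar S})$. This has probability at most $p(x'_S|x_{\bar S})/n$. Now sum over $x'$ and $M$. $\square$

## 3 Main Result

**Definition 3.1.** A noisy link $e=(u,v)$ *ends in a repeater* if $v$ is not a sink, $e$ is the only link entering $v$, and there is a tight cut $M$ with $e\in E_M$ such that $M\cup\{v\}$ is also tight.

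Under (1.1), the last requirement holds whenever $e$ is critical and the links leaving $v$ have total capacity $c_e$. Let $\mathcal R$ be the set of links ending in repeaters. We assume:

**(A)** Every critical noisy link enters a sink or belongs to $\mathcal R$. Every $e\in\mathcal R$ is reachable from exactly one source, denoted $s(e)$.

Pipes and non-critical noisy links may be placed arbitrarily.

For $r=(r_e)_{e\in\mathcal R}$, put $\xi_e=r_e$ if $e\in\mathcal R$ and $\xi_e=G_e$ otherwise. Define
$$\Gamma_a(T,r)=\prod_{e\in\mathcal R}\mathsf N\Big(-\frac{r_e}{\sigma_e}\Big)\cdot\Pr\Big\{G_{S(M)}(T)-aH_{S(M)}\le\sum_{e\in E_M}\xi_e\ \text{ for all tight }M\Big\},$$
where the probability is over the $G_e$ only. Finally, let
$$\pi(a)=\sup_\phi\ \mathbb E\,\Gamma_a\big(T,(\phi_e(T_{s(e)}))_{e\in\mathcal R}\big),\tag{3.1}$$
the supremum being over real measurable functions $\phi_e$.

**Theorem 3.1.** Let the source and the links be as in Section 2, and suppose that (1.1) and (A) hold. Then
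$$\pi(a-)\le\liminf_{n\to\infty}\pi_n(a)\le\limsup_{n\to\infty}\pi_n(a)\le\pi(a+).$$
In particular, $\pi_n(a)\to\pi(a)$ at every continuity point of the nondecreasing function $\pi$.

**Remark 3.1.** If $\mathcal R=\emptyset$, then $\pi=\bar\pi$. A link of $\mathcal R$ does not contribute its random capacity $G_e$ to the cuts. It contributes a rate $r_e$ that the source chooses from its own type, and the block is lost if $G_e<r_e$. So an ordinary channel code, decoded at the repeater, is optimal on such a link.

The converse needs two further lemmas. The first is the main step. It says that if $Z$ keeps nearly all the information about $U$, and little else about $Y$, then $\imath(U;Y)$ hardly depends on the noise.

**Lemma 3.1.** Let $w$ be a discrete memoryless channel with distinct rows. Let $U\to Y\to Z$ be a Markov chain of finite-valued variables, in which $Y$ is the output of $w^n$ with input $U$. Let $2\log n\le\gamma=o(n/\log^2n)$, and put
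$$\mathcal E=\{\imath(U;Y)\le\imath(U;Z)+\gamma,\ \ \imath(Y;Z)\le\imath(U;Z)+\gamma\}.$$
Then there are functions $\kappa_n$ such that
$$1_{\mathcal E}\cdot\big(\imath(U;Y)-\kappa_n(U)\big)=o_P(\sqrt n).$$
If $w$ has no zero entries, $2\log n\le\gamma=o(n)$ suffices.

*Proof.* Choose $\beta\in(0,1)$ such that $\sum_b\sqrt{w(b|\alpha)w(b|\alpha')}\le\beta$ for all $\alpha\ne\alpha'$. Let $B(u)$ be the Hamming ball about $u$ of radius $d=3\gamma/\log(1/\beta)$.

*Step 1: the posterior gives substantial mass to $B(U)$.* Given $(U,Y,Z)$, draw $U'$ from the posterior $P(\cdot|Y)$. Then $U$ and $U'$ are exchangeable given $(Y,Z)$. If both $(u,y,z)$ and $(u',y,z)$ lie in $\mathcal E$, then
$$P(z|y)\le\exp(\gamma)P(z|u),\qquad P(u'|y)\le\exp(\gamma)P(u'|z).$$
The joint law is $P(u)w^n(y|u)P(z|y)P(u'|y)$. At the cost of a factor $2$, we may restrict to $w^n(y|u)\le w^n(y|u')$. So the probability that both triples lie in $\mathcal E$ and $U'\notin B(U)$ is at most
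$$2\exp(2\gamma)\sum_{u,z}\sum_{u'\notin B(u)}P(u,z)P(u'|z)\sum_y\sqrt{w^n(y|u)w^n(y|u')}\le2\exp(2\gamma)\beta^d\le\frac2{n^2}.$$

The posterior mass of $\{u':(u',Y,Z)\in\mathcal E\}$ equals $\Pr(\mathcal E|Y,Z)$, which is at least $1/n$ w.h.p. on $\mathcal E$. By the last display and Markov's inequality, the part of this mass outside $B(U)$ is at most $1/(2n)$ w.h.p. on $\mathcal E$. Therefore
$$P(B(U)|Y)\ge\frac1{2n}\quad\text{w.h.p. on }\mathcal E.\tag{3.2}$$

*Step 2: localization.* Put $\tilde w=\max(w,1/n)$ entrywise. For large $n$ this changes only the zero entries. Define
$$F_u(y)=\log\sum_{u'\in B(u)}P(u')\frac{\tilde w^n(y|u')}{\tilde w^n(y|u)}.$$
By (3.2), $F_U(Y)\ge-\imath(U;Y)-\log2n$ w.h.p. on $\mathcal E$. The function $y\mapsto\sum_{u'}P(u')\tilde w^n(y|u')$ has total mass at most $(1+O(1/n))^n=O(1)$. So (2.2) gives $F_U(Y)\le-\imath(U;Y)+\log n$ w.h.p.

*Step 3: concentration.* Fix $u$ with $P(u)>0$. For given $y$, normalize the terms of the sum defining $F_u(y)$ to a distribution on $B(u)$. Let $m_i$ be the probability that $u'_i\ne u_i$ under this distribution. Then $\sum_im_i\le d$.

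Changing $y_i$ leaves the terms with $u'_i=u_i$ unchanged, and multiplies each other term by at least $\lambda=(\min\tilde w)^2$. Thus $F_u$ decreases by at most
$$-\log(1-m_i+\lambda m_i)\le m_i\log(1/\lambda).$$
The Efron–Stein inequality [14, Theorem 3.1] states that a function of independent variables satisfies $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})_+^2$, where $F^{(i)}$ is obtained by resampling variable $i$. It gives
$$\operatorname{Var}(F_u(Y)\mid U=u)\le d\log^2(1/\lambda)=o(n).$$
Take $\kappa_n(u)=-\mathbb E[F_u(Y)|U=u]$. $\square$

The second lemma says that sources which make finitely many choices separately can do no better than to use their own types.

**Lemma 3.2.** Let $f_s:\mathcal X_s^k\to R_s$ be arbitrary maps, depending on $k$, into fixed finite sets. Let $\Gamma(T,r)\in[0,1]$ be Lipschitz in $T$. Then
$$\limsup_{k\to\infty}\mathbb E\,\Gamma\big(T^{(k)},(f_s(X_s^k))_s\big)\le\sup_\phi\mathbb E\,\Gamma\big(T,(\phi_s(T_s))_s\big).$$

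*Proof.* Let $\nu$ be uniform on $\prod_s\mathcal X_s$. Let $q_0,q_1\ge\nu/2$ be distributions with the same marginal on each $\mathcal X_s$. We claim that for any $g_s:\mathcal X_s^m\to[0,1]$,
$$\Big|\mathbb E_{q_1^m}\prod_sg_s-\mathbb E_{q_0^m}\prod_sg_s\Big|\le C\|q_1-q_0\|,\tag{3.3}$$
where $C$ depends only on the alphabets.

Interpolate linearly from $q_0$ to $q_1$. Each intermediate law can be sampled by letting a fair coin decide whether a letter is drawn from $\nu$ or from a complementary law. Let $J$ be the set of positions drawn from $\nu$, and put $h=(q_1-q_0)/\nu$. The derivative of the expectation along the segment is
$$2\,\mathbb E\Big[\prod_sg_s\cdot\sum_{i\in J}h(X_i)\Big].$$

Condition on $J$ and on the letters outside $J$. The sources are then independent and uniform on $J$. Expand $h$ in a product orthonormal basis $\prod_s\chi_s$, where each factor basis contains the constant $1$. As the marginals agree, every term has at least two nonconstant factors. Apart from its coefficient, a term contributes $\sum_{i\in J}\prod_s\mathbb E[g_s\chi_s(X_{s,i})]$. Apply the Cauchy–Schwarz and Bessel inequalities to two nonconstant factors, and bound the other factors by $1$. The contribution is then at most $1$ in absolute value, which proves (3.3).

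Now fix a small $\eta>0$ and put $m=\lfloor\eta k\rfloor$. Let $\Theta$ be centered Gaussian with covariance $\Sigma_p-\eta\Sigma_\nu$. This is positive definite on the vectors of sum zero, because $p>0$. Construct a word $\tilde X^k$ as follows.

1. Choose a uniformly random set $I$ of $m$ positions. Fill the other positions with a uniformly random arrangement of a fixed multiset in which each $x$ occurs $kp(x)-m\nu(x)+O(1)$ times. Call these choices $\omega$; they are independent of $\Theta$.
2. Fill $I$ with i.i.d. letters of law $q_\Theta=\nu+\Theta\sqrt k/m$. Use $\nu$ instead on the event, of vanishing probability, that this is not a distribution.

Given $\Theta$, the normalized type of $\tilde X^k$ obeys the multinomial local limit theorem with limit $N(\Theta,\eta\Sigma_\nu)$. Averaging over $\Theta$ gives $N(0,\Sigma_p)$, which is also the local limit for $X^k$. By Scheffé's lemma, the total variation distance between the two types tends to zero. Both words are uniform given their type, so the same holds for the words. By the Lipschitz property,
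$$\mathbb E\,\Gamma(T^{(k)},f(X^k))\le\mathbb E\,\Gamma(\Theta,f(\tilde X^k))+O(\sqrt\eta)+o(1).$$

For fixed $\Theta$, both $q_\Theta$ and the product of its marginals tend to $\nu$. Apply (3.3) to the indicators of $\{f_s=r_s\}$. It shows that replacing $q_\Theta$ by that product changes the right side by $o(1)$. After this replacement, $f_s$ is a function of $\Theta_s$ and of randomness independent of $\Theta$. Fixing that randomness bounds the expectation by $\sup_\phi\mathbb E\,\Gamma(\Theta,(\phi_s(\Theta_s))_s)+o(1)$. Finally, the law of $\Theta$ tends to that of $T$ in total variation as $\eta\to0$. $\square$

### Proof of Theorem 3.1

For $a'<a''$, let $\Gamma_{a',a''}$ be the average of $\Gamma_x$ over $x\in[a',a'']$. It lies between $\Gamma_{a'}$ and $\Gamma_{a''}$. Since every $H_{S(M)}$ is positive, it is Lipschitz in $(T,r)$.

*1. Converse part:*

Fix a sequence of codes. Let $e=(u,v)\in\mathcal R$, and let $M$ be as in Definition 3.1. Let $Z$ consist of the outputs of the links from $v$ to nodes outside $M$. Both $M$ and $M\cup\{v\}$ are tight, so these links have total capacity $c_e$. Their inputs are functions of $Y_e$. Hence $U_e\to Y_e\to Z$ is a Markov chain, and (2.2), (2.3) give
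$$\imath(U_e;Y_e)\le nc_e+O_P(\sqrt n),\qquad\imath(Y_e;Z)\le nc_e+O_P(\sqrt n).\tag{3.4}$$

Define $\tilde{\mathbb P}$ as follows. Draw $Z$ from its true marginal, independently of everything earlier. Then draw $Y_e$ from its conditional law given $(U_e,Z)$, arbitrarily where this is undefined. Let each $f\in E_M\setminus\{e\}$ emit an independent word of law $\bar Q_f$. No information now leaves $M\cup\{v\}$, so Lemma 2.2 gives
$$\jmath_{S(M)}\le\imath(U_e;Z)+\sum_{f\in E_M\setminus\{e\}}\imath_f+\log n\quad\text{w.h.p. on }\mathcal C.$$
As $M$ is tight, it follows that $\imath(U_e;Z)\ge nc_e-O_P(\sqrt n)$ on $\mathcal C$.

Together with (3.4), this shows that the event $\mathcal E$ of Lemma 3.1, with $\gamma=n^{2/3}$, holds w.h.p. on $\mathcal C$. So there is a function $r_e=r_e(U_e)$ such that, on $\mathcal C$,
$$\imath(U_e;Y_e)=nc_e+\sqrt n\,(r_e+o_P(1)).$$
Compare this with (2.2) and (2.3), and also substitute it into (2.4). On $\mathcal C$ we obtain
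$$r_e\le G_e+o_P(1)\qquad(e\in\mathcal R),\tag{3.5}$$
$$G_{S(M)}(T^{(k)})-aH_{S(M)}\le\sum_{e\in E_M}\xi_e+o_P(1)\qquad(M\text{ tight}).\tag{3.6}$$
Every $e\in\mathcal R$ is critical. So on $\mathcal C$ these inequalities bound $r_e$ in probability from both sides.

Fix $a<a'<a''$ and a sufficiently small $\varepsilon>0$. Let $\hat r_e$ be $r_e-\varepsilon$, rounded down to a multiple of $\varepsilon$ and truncated to a large fixed interval. Then
$$\Pr(\mathcal C)\le\Pr\big(\{\hat r_e\le G_e\text{ for all }e\in\mathcal R\}\cap\mathcal D\big)+\varepsilon+o(1),\tag{3.7}$$
where $\mathcal D$ is the event (3.6) with $a',\hat r$ in place of $a,r$ and without the error term.

Given everything before link $e$ is used, the event $\hat r_e\le G_e$ has probability $\mathsf N(-\hat r_e/\sigma_e)$. Let $\hat{\mathbb P}$ be the law under which each $e\in\mathcal R$, given its input, draws $(Y_e,G_e)$ conditioned on this event. By (A), the other critical noisy links enter sinks. They are used last, so their variables $G_e$ are independent of each other and of $(T^{(k)},\hat r)$. The probability on the right of (3.7) therefore equals
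$$\hat{\mathbb E}\,\Gamma_{a'}(T^{(k)},\hat r).$$

Under $\hat{\mathbb P}$ the source has its original law, and the links are still independent channels. By (A), $\hat r_e$ is a function of $X_{s(e)}^k$ and of noise independent of the source. Fix the best value of that noise, and apply Lemma 3.2 to $\Gamma_{a',a''}$. This gives $\limsup\Pr(\mathcal C)\le\pi(a'')+\varepsilon$. Let $\varepsilon\to0$ and then $a''\downarrow a$.

*2. Direct part:*

Fix $a'<a''<a$ and functions $\phi_e$. Approximate each $\phi_e$ in probability by an almost everywhere continuous function with finitely many values. This changes $\mathbb E\,\Gamma_{a',a''}$ arbitrarily little, so we may assume that $\phi_e$ has this form.

Source $s(e)$ computes $r_e=\phi_e(T^{(k)}_{s(e)})$. Every node forwards the values $r_e$ known to it in a header. This takes $O(\log n)$ uses of each noisy link and a bounded number of bits on each pipe, and fails with vanishing probability. Both ends of $e$ learn $r_e$. Each sink learns all of $r$, because (1.1) and $H_{\{s\}}>0$ imply that it is reachable from every source.

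On $e\in\mathcal R$, use the code of (S) with parameter $r_e$. Any other noisy link that does not enter a sink is non-critical. On such a link use a code with $\lfloor\exp(nc_e-n^{2/3})\rfloor$ words and vanishing maximal error. Treat all these links as pipes, and use the random code of Lemma 2.3, with each node drawing separate maps for each value of its headers.

Given the source word and the code, all headers and channel codes are decoded correctly with probability at least $\prod_{e\in\mathcal R}\mathsf N(-r_e/\sigma_e)-o(1)$. This event is independent of the remaining noise on the links entering sinks. Since $r$ takes finitely many values, the exceptional events of Lemma 2.3 have total probability $O(1/n)$. Non-tight cuts satisfy (2.5) w.h.p. For tight cuts we use (2.1) and the central limit theorem. The result is
$$\pi_n(a)\ge\mathbb E\,\Gamma_{a''}(T^{(k)},r)-o(1)\ge\mathbb E\,\Gamma_{a',a''}(T^{(k)},r)-o(1).$$
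The last expectation tends to $\mathbb E\,\Gamma_{a',a''}(T,(\phi_e(T_{s(e)}))_e)$. Hence $\liminf\pi_n(a)\ge\pi(a')$. Let $a'\uparrow a$. $\square$

## 4 Examples

Let $\delta\approx0.11$ have binary entropy $c=\frac12\log2$. The binary symmetric channel $w$ with crossover probability $\delta$ has capacity $c$ and dispersion $\sigma^2=\delta(1-\delta)\log^2\frac{1-\delta}\delta$.

*Example 1.* Let $(X_0,X_1)$ be uniform bits that differ with probability $\delta$, as in the source of [1, Example 2]. Source $s_1$ reaches a relay $v$ through $w$, and $v$ reaches the sink through a pipe of capacity $R\ge c$. Source $s_0$ reaches the sink through a pipe of capacity greater than $\log2$.

Let $R=c$. The tight cuts are $\{s_1\}$ and $\{s_1,v\}$. The variable $G_{\{s_1\}}(T)$ has variance $\sigma^2$ and is independent of $T_{s_1}$, because $X_0\oplus X_1$ is independent of $X_1$. So a constant $\phi$ is optimal, and
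$$\lim\pi_n(a)=\max_{r\le0}\ \mathsf N\Big(-\frac r\sigma\Big)\mathsf N\Big(\frac{ac+r}\sigma\Big).\tag{4.1}$$
For $a\ge0$, log-concavity of $\mathsf N$ shows that this equals $\mathsf N(ac/2\sigma)^2$, even without the restriction $r\le0$. It is the performance of a Slepian–Wolf code followed by a separate channel code. At $a=0$ it is $1/4$, whereas $\bar\pi(0)=3/8$.

For $R>c$ only $\{s_1\}$ is tight, and $\bar\pi(0)=1/2$. Nevertheless, for $a\ge0$,
$$\lim_{R\downarrow c}\ \limsup_{n\to\infty}\pi_n(a)=\mathsf N(ac/2\sigma)^2 .$$
Otherwise, a diagonal choice would give a subsequence of codes with $R_n\downarrow c$ that exceed this value by a fixed amount. As $w$ has no zero entries, Lemma 3.1 applies with $\gamma=n(R_n-c)+n^{2/3}$. The converse, with (3.6) used only for the cut $\{s_1\}$, then gives the bound (4.1) with $r$ unrestricted. This is a contradiction.

Theorem 5.1 below shows that the value $1/2$ at $a=0$ is reached exactly when $R\ge\log2$.

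*Example 2.* Let $m$ be even, and let a single source emit $m/2$ uniform bits per letter. It reaches $m$ relays through independent copies of $w$, and each relay reaches the sink through a pipe of capacity $c$.

All $2^m$ cuts are tight, and their constraints reduce to $\sum_j\min(r_j,0)\ge-amc$. By log-concavity, for $a>0$,
$$\lim\pi_n(a)=\mathsf N(ac/\sigma)^m,\qquad\text{whereas}\qquad\bar\pi(a)=\Pr\Big\{\sum_j\min(G_j,0)\ge-amc\Big\}.$$
So splitting the message into $m$ independent parts is optimal, and no coding across the paths helps. For a fixed error probability, the required $a$ grows like $(\sigma/c)\sqrt{2\log m}$. The value of $a$ given by the cut bound stays bounded, by the law of large numbers.

## 5 Matching Condition for Channel Outputs

We now ask how much capacity behind the noisy links removes the loss. Let $\Phi=S_0\cup\{s_0\}$, and assume the following in addition to Section 2.

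**(B1)** $X_{s_0}$ is not independent of $X_{S_0}$. The only links leaving $s_0$ are pipes of capacity greater than $\log|\mathcal X_{s_0}|$, one to each sink.

**(B2)** The set $\mathcal A$ of links leaving $S_0$ consists of noisy links. Each $e\in\mathcal A$ is the only link entering a non-sink node $v_e$.

**(B3)** For $\emptyset\ne S\subset S_0$, the entropy $H_S$ is at most the total capacity leaving $S$, with equality exactly for $S=S_0$.

**(B4)** For $e\in\mathcal A$, some output letter of $w_e$ has positive probability under every input. Moreover, different output letters $b$ give different posteriors $P_e(\cdot|b)$.

Binary symmetric and binary erasure channels satisfy (B4). Deleting $\Phi$ leaves an arbitrary acyclic network $\mathcal B$, whose source nodes we take to be the $v_e$. For $A\subset\mathcal A$, write $\rho_{\mathcal B}(A)$ for its capacity function at $\{v_e:e\in A\}$. The bound given by the links of $\mathcal A$ is
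$$\pi^\circ(a)=\mathsf N\Bigg(\frac{aH_{S_0}}{\sqrt{\operatorname{Var}G_{S_0}(T)+\sum_{e\in\mathcal A}\sigma_e^2}}\Bigg).$$
By (2.4), we always have $\limsup\pi_n(a)\le\pi^\circ(a)$.

**Theorem 5.1.** Under (B1)–(B4), the following statements are equivalent:

1) $\pi_n(a)\to\pi^\circ(a)$ for every $a$;

2) $\limsup\pi_n(a)=\pi^\circ(a)$ for some $a$;

3) $\displaystyle\sum_{e\in A}H(Q_e)\le\rho_{\mathcal B}(A)$ for every $\emptyset\ne A\subset\mathcal A$.

Statement 3) is (1.1) for independent sources of laws $Q_e$ placed at the nodes $v_e$.

*Proof of Theorem 5.1.* Clearly 1) implies 2).

*Proof that 2) implies 3).* Regard $\mathcal A$ as one channel $w=\bigotimes w_e$, with input word $U$ and output word $Y$. Its capacity is $c=H_{S_0}$. Put $P=\bigotimes P_e$ and $Q=\bigotimes Q_e$.

The rows of $w_e$ on the support of $P_e$ are linearly independent, since a dependence would give a second optimal input. By taking tensor products, the same holds for $w$ and $P$. Any optimal input of $w$ has marginals $P_e$ and output $Q$, so it equals $P$. Thus Lemma 2.1 applies to $w$ and provides a Gaussian variable $G$ of variance $\sum\sigma_e^2$.

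Pass to a subsequence of codes with $\Pr(\mathcal C)\to\pi^\circ(a)$. Fix a sink $t$, and let $Z$ be what it receives from $\mathcal B$.

*Step 1: no information density is lost.* Put $L=(\imath(U;Z)-nc)/\sqrt n$. The conditional form of (2.2) gives $\imath(U;Z)\le\imath(U;Y)+\log n$ w.h.p. Hence $L\le G+o_P(1)$. Lemma 2.2, with $Z$ drawn independently from its marginal, gives $\jmath_{S_0}\le\imath(U;Z)+\log n$ w.h.p. on $\mathcal C$.

Given $(X_{S_0}^k,Y,Z,G)$, the letters of $X_{s_0}^k$ are independent. So $(\jmath_{S_0}-nc)/\sqrt n$ is conditionally asymptotically normal. Its conditional mean $\mu_n$ is bounded in probability, and its conditional variance tends in probability to
$$v=\mathbb E\operatorname{Var}\big(\log p(X_{S_0}|X_{s_0})\mid X_{S_0}\big).$$
By (B1), $v>0$. Therefore
$$\Pr(\mathcal C)\le\mathbb E\,\mathsf N\Big(\frac{L-\mu_n}{\sqrt v}\Big)+o(1),\qquad\mathbb E\,\mathsf N\Big(\frac{G-\mu_n}{\sqrt v}\Big)\to\pi^\circ(a).$$
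Since $\mathsf N$ is strictly increasing and $L\le G+o_P(1)$, we must have $L=G+o_P(1)$.

By Lemma 2.1, $U$ is then regular w.h.p., and
$$\Lambda(Y)\equiv\log\frac{P_Y(Y)}{Q^n(Y)}=\log\frac{w^n(Y|U)}{Q^n(Y)}-\imath(U;Y)=o_P(\sqrt n).\tag{5.1}$$
Here the lower bound on $\Lambda$ comes from (2.2). The negative part of an information density has mean at most $1$, so we also have $I(U;Z)\ge nc-o(n)$. Since $I(U;Y)\le nc$, this gives
$$I(U;Y|Z)=o(n).\tag{5.2}$$

*Step 2: an output letter cannot be predicted from all the others.* Let $q_i$ be the conditional law of $Y_i$ given $(Y_j)_{j\ne i}$. By (B4), there is a letter $b_0$ with $\theta=\min_\alpha w(b_0|\alpha)>0$. Let $Y^{[i]}$ be $Y$ with its $i$-th letter replaced by $b_0$, and put
$$W=\sum_i\Big(1-\frac{1\{Y_i=b_0\}}{w(b_0|U_i)}\Big).$$
Conditioning on $U$ shows that $\mathbb EW^2\le n/\theta$ and that, for every bounded $g$,
$$\mathbb E[g(Y)W]=\sum_i\mathbb E\big[g(Y)-g(Y^{[i]})\big].\tag{5.3}$$
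The increments
$$\Delta_i=\Lambda(Y)-\Lambda(Y^{[i]})=\log\frac{q_i(Y_i)}{Q(Y_i)}-\log\frac{q_i(b_0)}{Q(b_0)}$$
have uniformly bounded second moments, because $q_i(b_0)\ge\theta$ and $x\log^2x$ is bounded on $[0,1]$.

Take $g=\sin(\Lambda/\sqrt n)$ in (5.3) and divide by $\sqrt n$. The left side tends to zero by (5.1) and the Cauchy–Schwarz inequality. By Taylor's formula, the right side is
$$\frac1n\sum_i\mathbb E\big[\cos(\Lambda(Y)/\sqrt n)\,\Delta_i\big]+O(n^{-1/2}).$$
The cosine tends to $1$ in mean square, so $\frac1n\sum_i\mathbb E\Delta_i\to0$.

From now on, let $i$ be a uniformly random position, known in all conditionings. Since $U$ is regular w.h.p., the average laws of $U_i$ and $Y_i$ tend to $P$ and $Q$. Jensen's inequality gives
$$\mathbb E\,D(q_i\|Q)=\mathbb E\Delta_i+\mathbb E\log\frac{q_i(b_0)}{Q(b_0)}\le o(1)+\log\frac{\Pr\{Y_i=b_0\}}{Q(b_0)}=o(1).\tag{5.4}$$

*Step 3: the sink learns the outputs.* Let $p_i$ be the conditional law of $U_i$ given $(Y_j)_{j\ne i}$, so that $q_i=p_iw$. Its mass outside the support of $P$ is $o_P(1)$. By (5.4) and linear independence, $p_i\to P$ in probability. By Bayes' rule, the law of $U_i$ given $Y$ is $P(\cdot|Y_i)+o_P(1)$. Since $U\to Y\to Z$ is a Markov chain, taking conditional expectations gives the same statement for the law of $U_i$ given $(Y_{\le i},Z)$.

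By the chain rule and (5.2),
$$\sum_{j=1}^nI(U_j;Y_j|Y_{<j},Z)\le I(U;Y|Z)=o(n).$$
Pinsker's inequality now shows that even the law of $U_i$ given $(Y_{<i},Z)$ is $P(\cdot|Y_i)+o_P(1)$. By (B4), this posterior determines $Y_i$. Hence $Y_i$ can be guessed from $(Y_{<i},Z)$ with vanishing error, and Fano's inequality gives $H(Y|Z)=o(n)$.

*Step 4: the cuts of $\mathcal B$.* By (5.4), $H(Y)\ge n\,\mathbb EH(q_i)=nH(Q)-o(n)$. Write $Y_A$ for the outputs of the links in $A\subset\mathcal A$. By subadditivity and concavity, $H(Y_{\mathcal A\setminus A})\le n\sum_{e\notin A}H(Q_e)+o(n)$. With Step 3 this gives
$$I(Y_A;Z|Y_{\mathcal A\setminus A})\ge n\sum_{e\in A}H(Q_e)-o(n).$$

Let $M$ be a cut of $\mathcal B$ that omits $t$, and take $A=\{e:v_e\in M\}$. Let $\tilde{\mathbb P}$ be the law under which each $f\in E_M$ emits an independent word of law $Q_f^n$, or a uniform symbol if $f$ is a pipe. Under $\tilde{\mathbb P}$, the law of $Z$ given $Y$ depends only on $Y_{\mathcal A\setminus A}$. Hence
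$$I(Y_A;Z|Y_{\mathcal A\setminus A})\le D(\mathbb P\|\tilde{\mathbb P})\le nc(M).$$
As $M$ and $t$ are arbitrary, 3) follows.

*Proof that 3) implies 1).* Fix a small $\eta>0$. On the last $\lceil\eta n\rceil$ uses of each $e\in\mathcal A$, use a code with $\exp(\eta nc_e-\eta^{1/4}\sqrt n-o(\sqrt n))$ words, decoded at $v_e$. By (S), its error probability is at most $\mathsf N(-\eta^{-1/4}/\sigma_e)$. The link is now a pipe in parallel with about $(1-\eta)n$ uses of $w_e$.

Encode as in Lemma 2.3, as if both parts of each link entered a single sink directly. In that star network only the cut $S_0$ is tight. This follows from (B1), (B3) and the inequality $H_{S\cup\{s_0\}}\le H_S+\log|\mathcal X_{s_0}|$. So the probability of correct decoding tends to $\pi^\circ(a)$ as $n\to\infty$ and then $\eta\to0$.

It remains to deliver both parts to every sink. Averaged over the random code, the undecoded output at $v_e$ is i.i.d. $Q_e$. By (B4), $H(Q_e)>c_e$. So the decoded word and the index of a typical output fit into a message of some rate $R_e$ with
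$$(1-\eta)H(Q_e)+\eta c_e<R_e<H(Q_e).$$
By 3), these rates satisfy the cut conditions of $\mathcal B$ strictly. Adding independent uniform shifts, known to all nodes, makes the messages uniform and independent. They can then be multicast with vanishing error, by Lemma 2.3 applied after channel coding on the links of $\mathcal B$. Finally, fix the best shifts and the best code. $\square$

**Remark 5.1** (*Cover's problem*). An output entropy also appears as the critical relay rate in Cover's relay problem; see Liu [15] and El Gamal, Gohari and Nair [16], following the Gaussian result of Wu, Barnes and Özgür [17]. These are the closest results to Theorem 5.1 that we know. There the destination has a second noisy look at the channel input, and the threshold concerns capacity itself. In Example 1, by contrast, the first-order limit is already reached at $R=c$. Condition (5.2) alone cannot force a larger rate, since a relay that decodes a good code satisfies it. What excludes such codes is Step 2, which needs the precision $o_P(\sqrt n)$ in (5.1).

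**Remark 5.2** (*Related methods*). The first step of Lemma 3.1 is in the spirit of the Gács–Körner theorem on common information [18]. Concentration of the output likelihood of a code was used by Polyanskiy and Verdú [19]. Here the restriction to a small Hamming ball lowers the variance from $O(n)$ to $o(n)$. The quantity in (5.4) is a form of the extrinsic information studied for good codes in [20]. Inequality (3.3) reflects the known fact that a few bits from separate observers cannot detect small changes of correlation [21]. Type-dependent rates were used in [11] and [22].

**Remark 5.3** (*What remains open*). Theorem 3.1 does not cover a critical noisy link into a relay that has several inputs or is reachable from several sources. Both theorems concern block-by-block relaying. In Example 1 with $c<R<\log2$, we have proved that the cut bound is not attained and have found the limit as $R\downarrow c$ for $a\ge0$. The exact value for intermediate $R$ remains undetermined.
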